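# Conditional quantiles for censored time series when lifetimes and censoring share a hidden Markov environment

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a stationary censored series whose lifetimes and censoring times are driven by a common unobserved Markov chain. Given the chain, the observations are serially independent, censoring is independent, and follow-up to time $\tau$ has positive probability. The state space and all conditional laws are unknown. We prove that the law of the observed series determines the conditional lifetime distribution up to $\tau$ if the chain is more likely to stay than to move, or is reversible without a zero eigenvalue, or is finite with an invertible transition matrix. The holding probability $1/2$ and, for finite chains, invertibility are sharp. For chains that move with probability at most $\varepsilon<1/2$, we construct a conditional quantile estimator and analyse it under mixing and regularity conditions. Its strong uniform rate approaches the classical one when $\varepsilon$ is small compared with the least probability of being at risk. When only the probability of full follow-up is bounded below, the minimax risk has exact order $\varepsilon/(\ln n)^2$, for $\varepsilon$ down to a small negative power of $n$. The proofs also give an identifiability theorem for hidden Markov models of the three kinds above, with no condition on the emission laws.

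**Keywords** Dependent censoring · Identifiability · Hidden Markov model · α-mixing sequence · Conditional quantile estimator · Minimax rate

## 1 Introduction

Lifetimes recorded one after another often share conditions that nobody records. The health of a patient affects how long each of a series of treatments works, and also how long each is followed. The state of a labour market affects both the length of unemployment spells and the loss of respondents. Such hidden conditions create serial dependence, and they make censoring informative. The first effect is usually treated as a nuisance and the second is assumed away. We show that the first can be used to correct for the second.

Let $(W_i)_{i\ge0}$, the *environment*, be a stationary Markov chain on a standard Borel space, with transition kernel $M$ and invariant law $\pi$. Let $X_i\in R^d$ be a covariate, $T_i\ge0$ a lifetime and $C_i\ge0$ a censoring time. Given the environment, the triples $(X_i,T_i,C_i)$ are independent, and the law of the $i$th is a fixed measurable function of $W_i$. We call this structure a *model*. The data are
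$$O_i=(X_i,Y_i,\delta_i),\qquad Y_i=T_i\wedge C_i,\qquad \delta_i=I(T_i\le C_i).$$
The targets are $F(t|x)=P(T_0\le t\,|\,X_0=x)$ and $\xi_p(x)=\inf\{t:F(t|x)\ge p\}$, $0<p<1$. Censoring will be independent only conditionally on $W_i$, which is never observed.

Much is known when censoring is independent, either outright or given observed covariates. Ying and Wei (1994) and Cai (1998, 2001) studied the Kaplan–Meier estimator under mixing. Ould-Saïd (2006) estimated $\xi_p(x)$ by weighting each observed failure with the reciprocal of the Kaplan–Meier estimate of the censoring survival function. Liang and de Uña-Álvarez (2011), our starting point, studied the strong uniform convergence and asymptotic normality of that estimator when lifetimes and censoring times are both serially dependent but independent of each other. In the present model the Kaplan–Meier estimator is in general inconsistent.

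For independent observations, the lifetime distribution is not identified under unrestricted dependent censoring (Tsiatis 1975), and only the bounds of Peterson (1976) remain. Identification has been recovered from a known copula (Zheng and Klein 1995), from parametric margins and copulas (Czado and Van Keilegom 2023), and from regression or mixed proportional hazards structure (Heckman and Honoré 1989; Abbring and van den Berg 2003). More recent work uses an Archimedean copula with an excluded covariate (Tedesco 2026), or proxies for the hidden factor (Ying 2024).

There is also a literature on nonparametric hidden Markov models. With finitely many states and a transition matrix of full rank, identifiability holds for linearly independent emission laws (Gassiat et al. 2016, building on Allman et al. 2009), and for distinct ones (Alexandrovich et al. 2016). For continuous state spaces, Hu and Shum (2012) assume injectivity of operators involving the observations, and Gassiat et al. (2020) assume additive noise. We know of no earlier result for general state spaces that leaves the emission laws unrestricted.

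In this paper we prove such a result and deduce that $F(t|x)$ is identified, up to the end of follow-up, for three classes of environments. The idea is to thin the series at random, so that the retained observations are on average $s\ge1$ steps apart. Moments of the thinned series are analytic in $s$. Continued to $s=0$, they become moments of repeated observations from a single hidden state. For environments that move with probability at most $\varepsilon<1/2$, we turn this idea into an estimator and give upper and lower risk bounds.

Several ingredients are borrowed. Degrading the data and extrapolating backwards is the principle of SIMEX (Cook and Stefanski 1994), and extrapolating a covariance to lag zero is the usual treatment of a nugget effect. Hansen and Scheinkman (1995) used reversibility to identify a fully observed process from discrete samples. Our weights combine a sequential form of Efron's (1967) redistribution to the right with the Markov–Krein representation (Krein and Nudelman 1977). Polynomial substitutes for inverse probability weights appear in Lee and Weidner (2021). The pairing of Chebyshev approximation with moment matching follows Lepski et al. (1999) and Wu and Yang (2019).

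Section 2 defines the estimator and states the results, and Sect. 3 proves them. The Appendix contains the lemmas.

Throughout, $\tau>0$ is fixed and $\nu_w$ is the law of $O_i$ given $W_i=w$. We put $T_i^\tau=T_i$ if $T_i\le\tau$, and $T_i^\tau=\infty$ otherwise. The mixing coefficient $\alpha(k)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over $j\ge0$, $E\in\sigma(O_i,i\le j)$ and $E'\in\sigma(O_i,i\ge j+k)$. The letters $c$ and $C$ denote positive constants that may differ between occurrences.

## 2 Estimators and main results

When censoring is independent of $(X_i,T_i)$ given $W_i$, a failure observed at time $t$ should receive the weight $1/P(C_i\ge t\,|\,W_i)$. We build a substitute from the observations that follow it.

Given a time $t$ and observations $o_1,\dots,o_k$ with times $y_1,\dots,y_k$, call $o_j$ a *record* if $y_j>y_l$ for all $l<j$. Let $\chi_k=1$ if all $y_j<t$ and all records are censored, and let $\chi_k=0$ otherwise. Put $\chi_0=1$. For a polynomial $Q$ of degree at most $r+1$ with $Q(1)=1$, define
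$$\frac{1-Q(u)}{1-u}=\sum_{k=0}^r\omega_ku^k,\qquad \Psi(t;o_1,\dots,o_r)=\sum_{k=0}^r\omega_k\chi_k .$$
By Lemma 4, a suitable $Q$ makes $\Psi$ nearly unbiased for the required weight if the $o_j$ all come from the state $W_i$.

Let $\sigma_1<\sigma_2<\cdots$ be the partial sums of independent geometric gaps with mean $s\ge1$, so that a gap equals $l\ge1$ with probability $s^{-1}(1-1/s)^{l-1}$. Let $E_s^*$ denote averaging over the gaps with the data fixed. For integers $D,J\ge1$ and $\theta\in(0,1]$, put
$$V_i=\sum_{j=0}^J\lambda_jE^*_{s_j}\big[\Psi(Y_i;O_{i+\sigma_1},\dots,O_{i+\sigma_r})I(\sigma_r\le D)\big],$$
where $s_j=1+\theta j/J$ and $\lambda_j=\prod_{l\ne j}s_l/(s_l-s_j)$. This is Lagrange extrapolation to $s=0$.

For covariates in $[0,1]^d$, divide that cube into cells of side $h_n$, and let $\Delta(x)$ be the cell containing $x$. Define $F_n(t|x)$ as the point of $[0,1]$ nearest to
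$$\frac{\sum_{i=1}^{n-D}I(X_i\in\Delta(x))\,\delta_iI(Y_i\le t)\,V_i}{\sum_{i=1}^{n-D}I(X_i\in\Delta(x))},$$
with $0/0=0$. Finally, let $\xi_{pn}(x)=\inf\{t\in[0,\tau]:F_n(t|x)\ge p\}$, with $\inf\emptyset=\tau$.

### 2.1 Identification

We use two assumptions.

- (A1) At least one of the following holds:
  - (a) $M(w,\{w\})>1/2$ for $\pi$-almost every $w$;
  - (b) the chain is reversible and $M$ is injective on $L^2(\pi)$;
  - (c) the state space is finite and $M$ is invertible.
- (A2) Given $(X_0,W_0)$, the variables $T_0$ and $C_0$ are independent, and $P(C_0\ge\tau\,|\,X_0,W_0)>0$ a.s.

*Remark 1* Condition (b) holds for every stationary reversible Markov process with a strongly continuous semigroup, sampled at equal intervals, because $M$ is then the exponential of a self-adjoint operator. This covers reversible diffusions in any dimension.

Condition (a) covers an arbitrary stationary sequence of regimes that advances at the successes of independent Bernoulli trials with parameter below $1/2$. The regimes need not be Markov, since their whole trajectory may be taken as the state.

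**Theorem 1** *Consider two models, possibly with different state spaces, that give the same law to $(O_i)_{i\ge0}$. Suppose that each satisfies* (A1), *not necessarily through the same alternative.*

(i) *The sequence of random measures $(\nu_{W_i})_{i\ge0}$ has the same law in both models.*

(ii) *If both also satisfy* (A2), *then $(X_i,T_i^\tau)_{i\ge0}$ has the same law in both. In particular, for almost every $x$ under the law of $X_0$, they have the same $F(t|x)$ for $t\le\tau$, and the same $\xi_p(x)$ for $p\le F(\tau|x)$.*

Part (i) makes no use of censoring. It holds for hidden Markov models with observations in any Polish space.

**Theorem 2** *Suppose that a bounded real function $f$, not $\pi$-almost everywhere zero, satisfies*
$$E[f(W_{i_1})\cdots f(W_{i_k})]=0\quad\text{for all }k\ge1\text{ and }i_1<\dots<i_k. \tag{1}$$
*Then there are two models with this environment that satisfy* (A2), *give the same law to $(O_i)$, and have different values of $P(T_0\le\tau)$.*

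*Remark 2* Condition (1) holds whenever $Mf=0$. For a finite chain with $\pi>0$, invertibility is therefore necessary and sufficient for identification under (A2). Independent fair coin tosses have holding probability $1/2$, so the strict inequality in (a) is needed.

Reversibility cannot be dropped from (b) either. If $W_i=(Z_{i+j})_{j\in\mathbb Z}$ with independent symmetric signs $Z_j$, then $M$ is unitary, and (1) holds with $f(W_i)=Z_i$.

### 2.2 Strong uniform convergence

For estimation we use a quantitative form of (A1)(a). Let $A\ge1$, $0<\beta\le1$, $0<\varepsilon<1/2$ and $\rho\ge0$.

- (B1) $M(w,\{w\})\ge1-\varepsilon$ for all $w$.
- (B2) Given $W_0$, the variable $C_0$ is independent of $(X_0,T_0)$, and $P(Y_0\ge\tau\,|\,W_0)\ge\rho$ a.s.
- (B3) $X_0$ takes values in $[0,1]^d$ and has density at least $1/A$ there. Also, $|F(t|x)-F(t|x')|\le A|x-x'|^\beta$ for $t\le\tau$.
- (B4) For all $x$, we have $\xi_p(x)\le\tau$ and $|F(t|x)-p|\ge|t-\xi_p(x)|/A$ for $0\le t\le\tau$.

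**Theorem 3** *For every $\eta\in(0,1)$ there is $c_\eta>0$, depending only on $\eta$, with the following property. Suppose that* (B1)–(B3) *hold with $\rho>0$ and $\varepsilon\le c_\eta\rho$, and that $\alpha(k)$ decays geometrically. Take*
$$r=\lceil\rho^{-1}\ln n\rceil,\quad Q(u)=u^{r+1},\quad\theta=1,\quad J=\lceil\tfrac\eta3\ln n\rceil,\quad D=\lceil(\ln n)^3\rceil,\quad h_n^{-1}=\lceil n^{1/(2\beta+d)}\rceil .$$
*Then*
$$\sup_x\sup_{t\le\tau}|F_n(t|x)-F(t|x)|=O\big(n^{-\beta/(2\beta+d)+\eta}\big)\quad a.s.$$
*If* (B4) *also holds, the same bound applies to $\sup_x|\xi_{pn}(x)-\xi_p(x)|$.*

*Remark 3* The exponent $\beta/(2\beta+d)$ is the classical one for independent uncensored data (Stone 1982). The condition $\rho>0$ is the follow-up condition $\tau<\tau_H$ of Liang and de Uña-Álvarez (2011), required uniformly over the hidden states. Neither their model nor ours contains the other. They allow more general serial dependence, while we allow dependence between lifetimes and censoring times.

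### 2.3 Minimax rate

We now allow $\rho$ to be small compared with $\varepsilon$, or zero. Let $0<g<1$ and $\gamma>0$.

- (B5) Almost surely, $P(C_0\ge\tau\,|\,W_0)\ge g$, and $P(T_0\ge t\,|\,X_0,W_0)\le A\,P(T_0\ge t\,|\,W_0)$ for all $t\le\tau$.
- (B6) $\alpha(k)\le A(\varepsilon k)^{-\gamma}$ for all $k\ge1$.

The second part of (B5) holds, for example, when $X_0$ is a function of $W_0$. Define
$$\mathcal R_n(\varepsilon,\rho)=\inf_{\hat\xi}\,\sup\,E\sup_x|\hat\xi(x)-\xi_p(x)|,$$
where $\hat\xi$ ranges over estimators based on $O_1,\dots,O_n$, and the outer supremum is over all models satisfying (B1)–(B6).

**Theorem 4** *Fix $\varepsilon_0<1/2$, $g$, $\gamma$, $\beta$, $d$, $p$, $\tau$ and $A\ge\max\{1,3\tau,\gamma^\gamma\}$. There are $c,C>0$ such that, for all large $n$, all $n^{-c}\le\varepsilon\le\varepsilon_0$ and all $0\le\rho\le(1-p)\varepsilon/16$,*
$$\frac{c\,\varepsilon}{(\ln n)^2}\,n^{-C\sqrt{\rho/\varepsilon}}\ \le\ \mathcal R_n(\varepsilon,\rho)\ \le\ \frac{C\,\varepsilon}{(\ln n)^2}\,n^{-c\sqrt{\rho/\varepsilon}} .$$
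*The upper bound is attained by $\xi_{pn}$ with suitable tuning. In particular, $\mathcal R_n(\varepsilon,0)\asymp\varepsilon/(\ln n)^2$.*

*Remark 4* For fixed $\varepsilon$ and $\rho$ in this range, a polynomial rate is possible exactly when $\rho>0$. In that case the theorem determines the exponent only up to a constant factor. The tuning uses the constants in the assumptions, but no other knowledge of the chain or its state space. We claim no rates under (A1)(b) or (A1)(c) alone.

## 3 Proof of main results

Put $L=\mathrm{Id}-M$. The transition operator across one geometric gap is
$$M_s=\sum_{l\ge1}s^{-1}(1-1/s)^{l-1}M^l=M(M+sL)^{-1}. \tag{2}$$
The series converges for complex $s$ with $\operatorname{Re}s>1/2$. Since $M+sL=\mathrm{Id}-(1-s)L$, the last expression in (2) also equals
$$M_s=\mathrm{Id}-s\sum_{j\ge1}(1-s)^{j-1}L^j\qquad\text{when }|1-s|\,\|L\|<1. \tag{3}$$

*Proof of Theorem 1*

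*Step 1. An observable analytic function.* Fix bounded measurable functions $f_0,\dots,f_r$ of an observation. Let $D_k$ be multiplication by $w\mapsto\nu_w(f_k)$. For integers $l_1,\dots,l_r\ge1$, conditional independence gives
$$E\prod_{k=0}^rf_k(O_{l_1+\dots+l_k})=\pi\big(D_0M^{l_1}D_1\cdots M^{l_r}D_r1\big).$$
Fix $\mathcal G\subset\{1,\dots,r\}$. For $k\in\mathcal G$, sum over $l_k$ with the weights in (2). For $k\notin\mathcal G$, put $l_k=1$. It follows that the law of $(O_i)$ determines, on $|s-1|<1/2$, the analytic function
$$\varphi(s)=\pi(D_0N_1D_1\cdots N_rD_r1),\qquad N_k=\begin{cases}M_s,&k\in\mathcal G,\\ M,&k\notin\mathcal G.\end{cases}$$
Let $\varphi_0$ be the same expression with $\mathrm{Id}$ in place of $M_s$.

*Step 2. Continuation to zero.* Consider the connected open set
$$\mathcal D=\{|s-1|<1/2\}\cup\{|s-1|<1,\ \operatorname{Im}s>0\}.$$
We show that, in each case of (A1), $\varphi$ extends meromorphically to $\mathcal D$ and tends to $\varphi_0$ along the ray $s=(1+\mathrm i)y$, $y\downarrow0$.

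In case (c), $M_s$ is a rational matrix function of $s$. It is regular at $0$, where it equals $\mathrm{Id}$.

In case (b), $M$ is self-adjoint on $L^2(\pi)$ with spectrum in $[-1,1]$, and
$$M_s=g_s(M),\qquad g_s(x)=\frac{x}{x+s(1-x)}.$$
The denominator can vanish only for real $s\le1/2$, so $M_s$ is analytic on $\mathcal D$. On the ray, $|g_s(x)|\le\sqrt2$, and $g_s(x)\to1$ for $x\ne0$. By injectivity, the spectral measure of $M$ has no atom at $0$. Hence $M_s\to\mathrm{Id}$ strongly, with bounded norms, and $\varphi(s)\to\varphi_0$.

In case (a), put $e(w)=1-M(w,\{w\})$ and $M'(w,\cdot)=M(w,\cdot\setminus\{w\})$. Then $L=e\,\mathrm{Id}-M'$ is dominated by the positive kernel $|L|=e\,\mathrm{Id}+M'$, and $|L|1=2e<1$ a.e. Thus (3) is analytic on $|s-1|<1$ as an operator on $L^\infty(\pi)$.

The functions $u_j=|L|^j1$ decrease a.e. to a limit $u\ge0$ with $u=|L|u$. Stationarity gives $\pi(M'u)=\pi(eu)$. Therefore $\pi(u)=\pi(2eu)$, which forces $u=0$ a.e.

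On the ray, $|s|/(1-|1-s|)\le3$ for $y\le1/2$. By (3),
$$|M_sf-f|\le\|f\|_\infty\,|s|\sum_{j\ge1}|1-s|^{j-1}u_j .$$
The factor multiplying $\|f\|_\infty$ is at most $3$, and it tends to $0$ a.e. because $u_j\to0$ a.e. Consequently, if $f_s\to f$ boundedly and a.e. along a sequence on the ray, then $M_sf_s\to f$ and $Mf_s\to Mf$ in the same sense. Applying this to the factors of $\varphi$ from right to left gives $\varphi(s)\to\varphi_0$.

*Step 3. Proof of* (i). By the identity theorem, the two models have the same $\varphi$ on $\mathcal D$, and hence the same $\varphi_0$. Now
$$\varphi_0=E\prod_{k=0}^r\nu_{W_{i_k}}(f_k),\qquad i_k=\#\{1\le j\le k:j\notin\mathcal G\}.$$
Indices may repeat here, and any index may be skipped by choosing $f_k=1$. So all mixed moments of the bounded variables $\nu_{W_i}(f)$ agree in the two models. These moments determine their joint laws. Countably many maps $\nu\mapsto\nu(f)$ generate the Borel σ-field on probability measures, and (i) follows.

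*Step 4. Proof of* (ii). Condition on $X_0=x$ and $W_0=w$. Under (A2), the hazard measure of $T_0$ is
$$P(Y_0\in dt,\delta_0=1\,|\,x,w)\big/P(Y_0\ge t\,|\,x,w)$$
wherever the denominator is positive. On $[0,\tau]$ the denominator vanishes only where $P(T_0\ge t\,|\,x,w)=0$. By the product-limit formula, $\nu_w$ therefore determines the law of $(X_0,T_0^\tau)$ given $W_0=w$.

By (i), the two environments can be coupled so that their sequences $(\nu_{W_i})$ coincide a.s. The conditional laws of $(X_i,T_i^\tau)_{i\ge0}$ given the two environments are then the same product measure. Taking expectations proves (ii). □

*Proof of Theorem 2* We introduce a family that will be used again for Theorem 4. Fix $0<t_1<t_2<t_3<\tau$ and $\kappa,v_0>0$. For $v\in[v_0,1-\kappa]$, let $X$, $T$ and $C$ be independent, with $X$ uniform on $[0,1]^d$ and
$$T=\begin{cases}t_1&\text{with probability }1-\kappa-v,\\ 2\tau&\text{with probability }(\kappa+v)v_0/v,\\ t_3&\text{otherwise,}\end{cases}\qquad C=\begin{cases}t_2&\text{with probability }\kappa/(\kappa+v),\\ 3\tau&\text{otherwise.}\end{cases} \tag{4}$$
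Then $(Y,\delta)$ takes the values $(t_1,1)$, $(t_2,0)$, $(t_3,1)$, $(2\tau,1)$ with probabilities $1-\kappa-v$, $\kappa$, $v-v_0$, $v_0$. The observed law is thus affine in $v$, whereas
$$P(T>t)=v_0+\kappa v_0/v,\qquad t_3\le t\le\tau. \tag{5}$$

Scale $f$ so that $|f|\le1$, and take $\kappa=v_0=1/4$. In the first model use $v=1/2$ in every state. In the second use $v=1/2+f(w)/4$ in state $w$. Both satisfy (A2). Expanding the joint probabilities of the observations and using (1) shows that the two observed laws coincide. By (5) and the strict Jensen inequality, the values of $P(T_0>\tau)$ differ. □

*Proof of Theorem 3*

*Step 1. A reduction valid for any tuning.* For a cell $\Delta$, put $p_\Delta=P(X_0\in\Delta)\ge h_n^d/A$. Let $\bar Z(\Delta,t)$ and $\bar N(\Delta)$ be the averages over $1\le i\le n-D$ of $I(X_i\in\Delta)\delta_iI(Y_i\le t)V_i$ and of $I(X_i\in\Delta)$. Define
$$b_n=\max_\Delta\sup_{t\le\tau}\frac{|E\bar Z(\Delta,t)-P(X_0\in\Delta,T_0\le t)|}{p_\Delta},$$
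$$e_n=\max_\Delta\frac{\sup_{t\le\tau}|\bar Z(\Delta,t)-E\bar Z(\Delta,t)|+|\bar N(\Delta)-p_\Delta|}{p_\Delta}.$$
Then
$$z_n:=\sup_x\sup_{t\le\tau}|F_n(t|x)-F(t|x)|\le2(b_n+e_n)+Ch_n^\beta. \tag{6}$$
This is trivial if $e_n>1/2$. Otherwise $\bar N(\Delta)\ge p_\Delta/2$ for every cell, and (6) follows from (B3) and the triangle inequality.

Under (B4), for $t\in[0,\tau]$ we have $F_n(t|x)<p$ if $t<\xi_p(x)-Az_n$, and $F_n(t|x)>p$ if $t>\xi_p(x)+Az_n$. Hence
$$\sup_x|\xi_{pn}(x)-\xi_p(x)|\le Az_n. \tag{7}$$

Let $B\ge1$ be a bound for $|V_i|$. Splitting $V_i$ into its positive and negative parts writes $\bar Z$ as a difference of two processes that are nondecreasing in $t$ and take values in $[0,B]$. For any integer $N$, the usual Glivenko–Cantelli bracketing bounds the uniform deviation of each by $B/N$ plus its largest deviation at $2N+2$ deterministic arguments of the form $t$ or $t-$.

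So, to bound $e_n$, it suffices to control $O(N)$ averages for each cell. Each is an average of stationary variables $Z_i$ such that
$$0\le Z_i\le B\,I(X_i\in\Delta),\qquad Z_i\text{ is a function of }O_i,\dots,O_{i+D}. \tag{8}$$

*Step 2. Bias.* Take $R=1+2e^{6/\eta}$ and $c_\eta=1/(8R)$. Then $2\varepsilon R\le1/4$, and
$$\frac{2\varepsilon(1+R)}{1-2\varepsilon R}\le\frac{2\rho}3,\qquad\Big(\frac2{R-1}\Big)^{J+1}\le n^{-2}.$$
In Lemma 5 we have $\|\omega\|=r+1$ and $\Lambda\le(4e)^J$. Since $\ln(4e)/3<0.8$, we may take $B=O(n^{0.8\eta})$.

The first term of (12) is at most $(1-\rho)^{r+1}\le1/n$. The second is $O(n^{-4/3}\ln n)$. The third is smaller than every power of $1/n$. Thus $b_n=O(1/n)$.

*Step 3. Stochastic error.* Apply Lemma 3 to the centred variables (8), with $m=2D$ and $x=Bm(np_\Delta)^{1/2}$. Their mixing coefficient at lag $m$ is at most $\alpha(D)$, and $\Sigma_m\le4m^2B^2p_\Delta$. The probability that their sum exceeds $x$ in absolute value is at most
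$$4\exp\big(-c\min\{m,(np_\Delta)^{1/2}\}\big)+Cn\alpha(D)\le C\exp\big(-c(\ln n)^3\big).$$
With $N=n$ there are $O(n^2)$ sums in all. The Borel–Cantelli lemma gives
$$e_n=O\big(BD(nh_n^d)^{-1/2}\big)=O\big(n^{-\beta/(2\beta+d)+\eta}\big)\quad a.s.$$
The theorem follows from (6) and (7). □

*Proof of Theorem 4*

*Step 1. Choice of $Q$.* Let $K=\lceil c_0\ln n\rceil$, where $c_0\in(0,1/4]$ will be chosen small. Assume $\varepsilon\ge n^{-c_0}$, so that $\varepsilon\ge e^{-K}$. Put $b=\lceil1/\varepsilon\rceil$, $r=3Kb$ and $y_0=(1-\rho)^b$.

Let $\mathcal T_K$ be the Chebyshev polynomial of degree $K$. Let $\mathcal U$ be the polynomial of degree $K-1$ defined by $\mathcal U(\cos^2\psi)=\{\sin(K\psi)/(K\sin\psi)\}^2$. Take
$$Q(u)=Q_0(u^b),\qquad Q_0(y)=y\,\mathcal U(y)^2\,\frac{\mathcal T_K(2y/y_0-1)}{\mathcal T_K(2/y_0-1)}.$$
Then $Q_0(1)=1$, $\deg Q_0=3K-1$ and $|Q_0|\le1$ on $[0,1]$.

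By Bernstein's bound on the growth of polynomials off an interval, $|Q_0|\le6^{3K}$ on the unit disc. The same bound then holds for each coefficient. Each $\omega_k$ is a tail sum of the coefficients of $Q$, and $b\le2e^K$. Hence $\|\omega\|=\sum|\omega_k|\le e^{CK}$ with an absolute constant $C$.

For $0\le u<1$ and $y=u^b\le e^{-b(1-u)}$, we have
$$0\le\mathcal U(y)\le\min\Big\{1,\frac1{K^2(1-y)}\Big\},\qquad\frac y{(1-y)^2}\le\frac1{b^2(1-u)^2}.$$
Also $2/y_0-1\ge1+2\rho/\varepsilon$, so that
$$\mathcal T_K(2/y_0-1)\ge\tfrac12\big(1+2\sqrt{\rho/\varepsilon}\big)^K\ge\tfrac12e^{K\sqrt{\rho/\varepsilon}}.$$
Therefore
$$|Q(u)|\le2e^{-K\sqrt{\rho/\varepsilon}}\min\Big\{1,\Big(\frac{\varepsilon}{K^2(1-u)}\Big)^2\Big\},\qquad0\le u\le1-\rho. \tag{9}$$

*Step 2. Bias.* Write $S_w(t)=P(T_0\ge t\,|\,W_0=w)$. For $t\le\tau$,
$$P(Y_0\ge t\,|\,W_0=w)\ge\max\{\rho,\ gS_w(t)\}.$$
The set $\{t:S_w(t)\le z\}$ is an upper interval, so (B5) gives
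$$P\big(S_{W_0}(T_0)\le z,\ T_0\le\tau\,\big|\,X_0,W_0\big)\le Az.$$
Integrating this bound, for any $a>0$,
$$E\Big[\min\{1,(a/S_{W_0}(T_0))^2\}I(T_0\le\tau)\,\Big|\,X_0,W_0\Big]\le\int_0^1Aaz^{-1/2}dz=2Aa.$$
By (9), the first term of (12) is thus at most $4Ag^{-1}\varrho_n$, where
$$\varrho_n=\varepsilon K^{-2}e^{-K\sqrt{\rho/\varepsilon}}\ge e^{-3K}.$$

Fix $R$ with $1<R<\min\{4,1/(2\varepsilon_0)\}$, and put $\theta=(R-1)/3$. Then $(1+\theta)/(R-\theta)<1$. Since $\varepsilon r\le6K$, the second term of (12) is at most $e^{-3K}$ for $J=\lceil C_1K\rceil$ with $C_1$ large. We may then take $B=e^{C_2K}$. The constants $C_1$ and $C_2$ depend only on $\varepsilon_0$, and not on $c_0$.

Take $D=\lfloor\sqrt n\rfloor$. As $r=O(n^{1/4}\ln n)$, the third term of (12) is smaller than every power of $1/n$. Hence $b_n\le C\varrho_n$.

*Step 3. Stochastic error.* For the variables (8), bound the covariances at lags up to $2D$ by $B^2$, and all others by $4B^2\alpha(D)$. By (B6) and $\varepsilon\ge n^{-1/4}$, their average has standard deviation at most $CBn^{-a}$, where $a=\min\{1/4,\gamma/8\}$.

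Take $N=\lceil n^{a/2}\rceil$ and $h_n^{-1}=\lceil n^{a/(8d)}\rceil$. Bounding maxima by sums gives
$$Ee_n\le Ch_n^{-2d}\big(B/N+NBn^{-a}\big)\le CBn^{-a/4}.$$
For small enough $c_0$, both this quantity and $h_n^\beta$ are $O(e^{-3K})$. By (6) and (7), the risk is at most $C\varrho_n$. This proves the upper bound.

*Step 4. Two competing models.* For the lower bound, redefine $K=\lceil\log_2n\rceil$ and put
$$v_1=\varepsilon/4,\qquad v_0=\max\{\rho,\ v_1/(4K^2)\}\le v_1/4,\qquad\kappa=(1-g)v_0.$$
Let $\mu_\pm$ be the measures on $[v_0,v_1]$ given by Lemma 2. Put $q_0=\min\{p,1-p\}/4$ and $q_1=(1+p)/2$.

The state space is $[v_0,v_1]\cup\{*\}$. In state $v$ use the law (4), with $t_3<p\tau/2$. In state $*$ let $C=3\tau$, and let $T$ be uniform on $[0,\tau]$ with probability $q_1$ and equal to $2\tau$ otherwise. The covariate is always uniform and independent of everything else.

Let $\pi_\pm$ give mass $1-q_0$ to $*$ and equal $q_0\mu_\pm$ on $[v_0,v_1]$. At each step, with probability $\varepsilon$, the state is redrawn independently from $\pi_\pm$. Otherwise it is kept.

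Conditions (B1)–(B3) are immediate. Condition (B5) holds because $v/(\kappa+v)\ge1/(2-g)\ge g$. Condition (B6) holds because $\alpha(k)\le(1-\varepsilon)^k\le\gamma^\gamma(\varepsilon k)^{-\gamma}$.

Let $F_\pm$ be the two lifetime distribution functions. They satisfy $F_\pm(p\tau/2)<p<F_\pm(\tau)$. On $[0,\tau]$ each is the sum of jumps at $t_1$ and $t_3$ and a linear function with slope $(1-q_0)q_1/\tau\in[1/(3\tau),1/\tau]$. So (B4) holds as well.

Let $\xi_\pm$ be the two $p$-quantiles, and put $x=\sqrt{v_0/v_1}\le1/2$. By (5) and Lemma 2,
$$|\xi_+-\xi_-|\ge\tau q_0\kappa(1-x^2)\Big(\frac{1-x}{1+x}\Big)^K\ge c\,v_0e^{-3Kx}\ge c\,\varepsilon K^{-2}e^{-6K\sqrt{\rho/\varepsilon}}. \tag{10}$$
The last step uses $Kx\le1/2+2K\sqrt{\rho/\varepsilon}$.

*Step 5. The two models are hard to distinguish.* Condition on the redrawing times, which have the same law in both models. They cut $\{1,\dots,n\}$ into stretches whose observations are independent of each other.

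We have $\nu_v=\nu_{v_0}+(v-v_0)\zeta$, where $\zeta$ is a signed measure of total variation norm $2$. Expand $\nu_v^{\otimes m}$ in powers of $v-v_0$. The terms of degree at most $K$ have equal integrals under $\mu_+$ and $\mu_-$. The two laws of a stretch of length $m$ therefore differ in norm by at most
$$\sum_{j>K}\binom mj(\varepsilon/2)^j.$$

The sum of $\binom mj$ over all stretches counts the $j$-subsets of $\{1,\dots,n\}$ that lie in a single stretch. Its expectation is
$$\sum_{1\le i_1<\dots<i_j\le n}(1-\varepsilon)^{i_j-i_1}\le n\varepsilon^{-j}.$$
Hence the two laws of $(O_1,\dots,O_n)$ differ in norm by at most $n\sum_{j>K}2^{-j}\le1$, and their common part has mass at least $1/2$. Every estimator then has risk at least $|\xi_+-\xi_-|/4$ in one of the two models. Together with (10), this proves the lower bound. □

## Appendix

The first three lemmas are known. The last two are proved below.

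**Lemma 1** (Akhiezer 1965, Chap. 3) *Let $\Phi$ be analytic on the upper half-plane, with $\operatorname{Im}\Phi\le0$ and $\mathrm iy\Phi(\mathrm iy)\to1$ as $y\to\infty$. Then $\Phi(z)=\int(z-u)^{-1}\mu(du)$ for a probability measure $\mu$ on $R$. This measure vanishes on every open interval across which $\Phi$ extends analytically with real values.*

**Lemma 2** (Chebyshev; see Timan 1963, Sect. 2.11) *Let $0<v_0<v_1$ and $x=\sqrt{v_0/v_1}$. The distance in $C[v_0,v_1]$ from $1/v$ to the polynomials of degree at most $K$ is*
$$\mathcal E_K=\frac{1-x^2}{2v_0}\Big(\frac{1-x}{1+x}\Big)^K.$$
*Hence, by the Hahn–Banach and Riesz theorems, there are probability measures $\mu_\pm$ on $[v_0,v_1]$ with equal moments up to order $K$ and $\int v^{-1}d(\mu_+-\mu_-)=2\mathcal E_K$.*

**Lemma 3** (Liebscher 2001, Proposition 5.1) *Let $(Z_i)$ be stationary and centred, with $|Z_i|\le B$ and strong mixing coefficients $\alpha_Z$. For integers $1\le m\le n/2$ and for $x>0$,*
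$$P\Big(\Big|\sum_{i=1}^nZ_i\Big|>x\Big)\le4\exp\Big\{-\frac{x^2}{16(nm^{-1}\Sigma_m+xBm/3)}\Big\}+\frac{32B}x\,n\,\alpha_Z(m),$$
*where $\Sigma_m=\max_{j\le2m}\operatorname{Var}(\sum_{i=1}^jZ_i)$.*

**Lemma 4** *Let $(Y_j,\delta_j)$, $j\ge1$, be independent copies of $(Y,\delta)=(T\wedge C,I(T\le C))$, where $T$ and $C$ are independent. Suppose that $u_0=P(Y<t)<1$. There is a probability measure $\mu$ on $[0,u_0]$ such that*
$$E\chi_k=\int u^k\mu(du)\quad(k\ge0),\qquad\int\frac{\mu(du)}{1-u}=\frac1{P(C\ge t)}.$$
*Consequently,*
$$\big|P(C\ge t)\,E\Psi-1\big|\le\max_{0\le u\le u_0}|Q(u)|. \tag{11}$$

**Lemma 5** *Assume* (B1)–(B3) *and $P(C_0\ge\tau\,|\,W_0)>0$ a.s. Let $R>1+2\theta$ satisfy $2\varepsilon R<1$. Put $\|\omega\|=\sum_k|\omega_k|$, $\Lambda=\sum_j|\lambda_j|$ and*
$$Q^*(w,t)=\max\{|Q(u)|:0\le u\le P(Y_0<t\,|\,W_0=w)\}.$$
*Then $\Lambda\le(4e/\theta)^J$ and $|V_i|\le\Lambda\|\omega\|$. Moreover, the bias $b_n$ defined in the proof of Theorem 3 satisfies*
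$$\begin{aligned}b_n\le{}&\max_\Delta E\big[Q^*(W_0,T_0)I(T_0\le\tau)\,\big|\,X_0\in\Delta\big]\\&+\frac{R\|\omega\|}{R-1}\exp\Big\{\frac{2\varepsilon(1+R)r}{1-2\varepsilon R}\Big\}\Big(\frac{1+\theta}{R-\theta}\Big)^{J+1}+\Lambda\|\omega\|\,r\,2^{-\lfloor D/r\rfloor}.\end{aligned} \tag{12}$$

*Proof of Lemma 4* Let $H$ be the distribution function of $Y$. Put $U=H(Y)$ when $Y$ is not an atom of $H$. At an atom $y$, split $(H(y-),H(y))$ into a lower interval of length $P(Y=y,\delta=1)$ and an upper interval of length $P(Y=y,\delta=0)$. Draw $U$ uniformly from the interval that corresponds to $\delta$. Then $U$ is uniform on $(0,1)$, and $\{Y<t\}=\{U<u_0\}$ a.s.

Do this independently for each $j$. Almost surely, every record of $(Y_j)$ is a record of $(U_j)$. Any other record of $(U_j)$ is tied in $Y$ with an earlier record of $(Y_j)$, and it is censored if that one is. Thus $\chi_k=1$ exactly when $U_1,\dots,U_k<u_0$ and all records among them are censored.

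Let $q_k(u)$ be the probability of this event with $u$ in place of $u_0$, and let $\vartheta(u)=P(\delta=0\,|\,U=u)$. Conditioning on the position and value of the maximum gives
$$q_k(u)=\sum_{j=1}^k\int_0^uq_{j-1}(x)\vartheta(x)x^{k-j}dx,\qquad q_0=1.$$
For $|z|\le1$ and $u\le u_0$, the function $\Gamma(z,u)=\sum_kq_k(u)z^k$ therefore solves
$$\Gamma(z,u)=1+\int_0^u\Gamma(z,x)\frac{z\vartheta(x)}{1-zx}dx,\qquad\text{so}\qquad\Gamma(z,u_0)=\exp\int_0^{u_0}\frac{z\vartheta(x)}{1-zx}dx.$$

Consider
$$\Phi(z)=\frac1z\exp\int_0^{u_0}\frac{\vartheta(x)}{z-x}dx.$$
Since $0\le\vartheta\le1$, for $\operatorname{Im}z>0$ the number $-\arg\Phi(z)$ lies between $\arg z$ and $\arg(z-u_0)$, and hence in $(0,\pi)$. Also $z\Phi(z)\to1$ at infinity, and $\Phi$ is analytic and real on $R\setminus[0,u_0]$. Lemma 1 gives a probability measure $\mu$ on $[0,u_0]$. Expanding $\Phi(z)=z^{-1}\Gamma(1/z,u_0)$ at infinity shows that its moments are $q_k(u_0)=E\chi_k$.

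Next,
$$\ln\int\frac{\mu(du)}{1-u}=\ln\Gamma(1,u_0)=E\,\frac{(1-\delta)I(Y<t)}{1-U}.$$
Let $G$ be the distribution function of $C$, with continuous part $G^c$. We have $P(Y\in dy,\delta=0)=P(T>y)G(dy)$. So $G^c$ contributes $\int_{[0,t)}G^c(dy)/(1-G(y))$ to the last expectation, and an atom $y<t$ contributes $\ln\{P(C\ge y)/P(C>y)\}$. These contributions add up to $-\ln P(C\ge t)$.

Finally,
$$1-P(C\ge t)E\Psi=\int Q(u)\,\frac{P(C\ge t)}{1-u}\,\mu(du)$$
is the integral of $Q$ against a probability measure on $[0,u_0]$. This proves (11). □

*Proof of Lemma 5* We have $|\lambda_j|\le(1+\theta)^J(J/\theta)^J/\{j!(J-j)!\}$. Summing over $j$ and using $J^J/J!\le e^J$ gives the bound on $\Lambda$. The bound on $V_i$ follows from $|\Psi|\le\|\omega\|$.

For $1\le s\le2$, a gap exceeds $l$ with probability at most $2^{-l}$. Hence $\sigma_r>D$ has probability at most $r2^{-\lfloor D/r\rfloor}$. Removing the factor $I(\sigma_r\le D)$ from $V_i$ accounts for the third term of (12).

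Fix $\Delta$ and $t\le\tau$. Let $\psi(w_0,\dots,w_r)$ be the mean of
$$p_\Delta^{-1}I(x_0\in\Delta)\,\delta_0\,I(y_0\le t)\,\Psi(y_0;o_1,\dots,o_r)$$
when the $o_k=(x_k,y_k,\delta_k)$ are independent with laws $\nu_{w_k}$. Define
$$\varphi(s)=\int\pi(dw_0)M_s(w_0,dw_1)\cdots M_s(w_{r-1},dw_r)\,\psi(w_0,\dots,w_r).$$
Without the truncation, $E\bar Z(\Delta,t)/p_\Delta$ equals $\sum_j\lambda_j\varphi(s_j)$.

By (B1), each $L(w,\cdot)$ has total variation norm at most $2\varepsilon$. So (3) defines complex kernels $M_s$, and an analytic function $\varphi$, on $|s-1|<1/(2\varepsilon)$. For $|s-1|\le R$, these kernels have norm at most $1+2\varepsilon(1+R)/(1-2\varepsilon R)$. Since $|\psi|\le\|\omega\|\,p_\Delta^{-1}P(X_0\in\Delta\,|\,W_0=w_0)$, we obtain
$$|\varphi(s)|\le\|\omega\|\exp\Big\{\frac{2\varepsilon(1+R)r}{1-2\varepsilon R}\Big\},\qquad|s-1|\le R.$$
Hermite's interpolation formula gives
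$$\varphi(0)-\sum_{j=0}^J\lambda_j\varphi(s_j)=\frac1{2\pi\mathrm i}\oint_{|s-1|=R}\frac{\varphi(s)}s\prod_{j=0}^J\frac{-s_j}{s-s_j}\,ds.$$
On the contour, $|s|\ge R-1$ and $|s-s_j|\ge R-\theta$, while $s_j\le1+\theta$. This yields the second term of (12).

Since $M_0=\mathrm{Id}$, the value $\varphi(0)$ is the mean obtained when $o_0,\dots,o_r$ are conditionally independent draws from the single law $\nu_{W_0}$. By (B2), given $X_0$, $W_0=w$ and $T_0=u$, the failure is observed with probability $P(C_0\ge u\,|\,W_0=w)$. On $\{T_0\le\tau\}$ we also have $P(Y_0\ge u\,|\,W_0=w)>0$ at $(w,u)=(W_0,T_0)$, almost surely. So (11) applies conditionally and gives
$$\big|\varphi(0)-P(T_0\le t\,|\,X_0\in\Delta)\big|\le E\big[Q^*(W_0,T_0)I(T_0\le\tau)\,\big|\,X_0\in\Delta\big].$$
This is bounded by the first term of (12). □
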